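# Limits of Control without a Value Function in Multi-path Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the training of a sequential sampler with a loss that evaluates the policy at a few states and uses no value function. The π-SQL objective of Deleu et al. (2024) is such a loss, but it requires every state to be terminating. In this paper, we determine how far that requirement can be relaxed. In any environment, the worst-case total variation error of a policy whose residuals on $q$ states are all at most $\varepsilon$ is exactly $\tanh(\varepsilon A_q/4)$, where $A_q$ is a filling area of the state graph. This area is linear in the horizon when all states are terminating. We prove that it is $\Theta(d^2/q)$ when $d$ variables are assigned in any order, and that the quadratic rate persists even if the loss knows the reward correction and queries exponentially many energies. Finally, we construct environments of bounded degree where a three-state loss identifies the optimal policy, yet every local loss needs doubly exponential precision.

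## 1 Introduction

Generative Flow Networks (GFlowNets; Bengio et al., 2021, 2023) sample from an unnormalized distribution by building an object in several steps. Once the reward is corrected for the multiplicity of paths, training them is a problem of maximum entropy Reinforcement Learning (MaxEnt RL; Tiapkin et al., 2024; Deleu et al., 2024). Most objectives for this problem either evaluate the policy along complete trajectories, or work on single transitions and learn a value function as well.

Deleu et al. (2024) identified an exception. If every state is a valid sample, Soft Q-Learning (SQL; Haarnoja et al., 2017) can be written with the policy alone, evaluated at two states. They call this objective π-SQL and prove it equivalent to Modified Detailed Balance (Deleu et al., 2022). It applies to only one of their three domains, and their extension to other environments brings the value function back. This leaves open whether a local objective can do without it.

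In this work, we answer the question for every environment, and for all Lipschitz residuals that vanish at the optimum. We show that the best possible guarantee is determined by the cost of tiling the region between two trajectories with short cycles. Local objectives without a value function turn out to exist in both remaining domains of Deleu et al. (2024). However, all of them amplify errors quadratically in the horizon, whereas SQL and π-SQL amplify them linearly. We give a similar lower bound for every environment with a fixed horizon, and we show that the largest finite amplification is doubly exponential.

## 2 Sampling via local consistency

### 2.1 Maximum entropy RL with a corrected reward

An environment is a finite directed acyclic graph $\mathcal G$ with an initial state $s_0$ and a sink $s_f$. Paths from $s_0$ to $s_f$ are *complete trajectories*, and every state lies on one. The parents of $s_f$ are the *terminating states*. They form the sample space $\mathcal X$, with $|\mathcal X|\ge2$. The horizon $H$ is the length of the longest path from $s_0$ to $\mathcal X$. Policies are Markov and positive on all transitions, and the temperature is 1.

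For a reward $r$ on transitions, the optimal MaxEnt RL policy satisfies (Ziebart, 2010)

$$\pi_r^*(\tau)\propto e^{r(\tau)},\qquad \log\pi^*_r(s'\mid s)=r(s,s')+V^*(s')-V^*(s), \tag{1}$$

where $r(\tau)$ is the return and $V^*$ the soft value function. Let $P_r$ be its distribution over terminating states. Given an energy $\mathcal E$ and a backward transition probability $P_B$, Deleu et al. (2024, Theorem 3.1) show that $P_r\propto e^{-\mathcal E}$ whenever

$$r(\tau)=-\mathcal E(x)+\log P_B(\tau\mid x)\quad\text{for every complete }\tau\text{ terminating at }x. \tag{2}$$

Every reward has this form. Indeed, let $W(s)$ be the sum of $e^{r(p)}$ over paths $p$ from $s_0$ to $s$. Then (2) holds with $P_B(s\mid s')=W(s)e^{r(s,s')}/W(s')$ and $\mathcal E(x)=-\log W(x)-r(x,s_f)$.

**Notations.** We write $\omega=r-\log\pi$ and $\nabla V(s,s')=V(s')-V(s)$. The error $\mathrm{TV}(\pi,r)$ is the total variation distance between the terminating state distribution of $\pi$ and $P_r$. A *cycle* $C$ is an oriented simple cycle of the underlying undirected graph, with length $|C|$. We identify paths and cycles with signed vectors indexed by transitions, so that a transition crossed backward contributes negatively to $\omega(C)$. A *fork* is a pair of distinct complete trajectories that share an initial segment and then meet only at $s_f$.

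### 2.2 Soft Q-Learning with and without a value function

Up to sign, the residual of SQL is $\omega+\nabla V$ for a learned $V$. If it is at most $\varepsilon$ in absolute value on every transition, then Lemma A.1 gives, in every environment,

$$\mathrm{TV}(\pi,r)\le\tanh\big(\varepsilon(H+1)/2\big). \tag{3}$$

When all states are terminating, we may substitute $V(s)=\omega(s,s_f)$. The residual becomes $\omega(C)$ for the triangle $s\to s'\to s_f\leftarrow s$. If $r(\cdot,s_f)=0$, this is the residual of π-SQL, again up to sign.

### 2.3 Policy-only objectives

**Definition 2.1.** A *$q$-local residual* is a real function $\Delta(\pi,r)$ such that:

1. $\Delta(\pi_r^*,r)=0$ for every reward $r$;
2. for some set $S$ of at most $q$ states, and all $(\pi,r)$ and $(\pi',r')$,
$$|\Delta(\pi,r)-\Delta(\pi',r')|\le\max_{e\text{ leaving }S}\big(|\log\pi(e)-\log\pi'(e)|+|r(e)-r'(e)|\big).$$

The second condition expresses locality and fixes the scale. The residual may be nonlinear, may be tailored to $\mathcal G$, and may read all actions at $q$ arbitrarily distant states.

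A *policy-only objective* is $\frac12\mathbb E[\Delta^2]$ under any distribution over such residuals. This distribution may depend on $\pi$ and $r$. Our lower bounds make all residuals small simultaneously, so they hold for every exploration or replay scheme.

A cycle is *$q$-local* if its transitions leave at most $q$ distinct states, which implies $|C|\le2q$. It defines the $q$-local residual $\Delta_C=\omega(C)/|C|$.

## 3 The price of removing the value function

### 3.1 Equivalence between sampling error & filling area

For a vector $c$ indexed by transitions, define

$$\|c\|_q=\min\Big\{\sum_C|\lambda_C|\,|C|\ :\ c=\sum_C\lambda_C\,C\Big\},\qquad A_q=\max_{\text{forks }(\tau,\tau')}\|\tau-\tau'\|_q. \tag{4}$$

The sums range over $q$-local cycles, the coefficients are real, and $\min\emptyset=\infty$. We call $A_q$ the *filling area* of $\mathcal G$.

**Theorem 3.1.** *For every environment, every $q$ and every $\varepsilon>0$,*

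$$\sup\big\{\mathrm{TV}(\pi,r)\ :\ |\Delta(\pi,r)|\le\varepsilon\text{ for all }q\text{-local }\Delta\big\}=\tanh(\varepsilon A_q/4).$$

*The supremum is unchanged if only the cycle residuals are constrained. If $A_q=\infty$, it equals 1 even for $\varepsilon=0$.*

We prove this in Appendix A. Thus a $q$-local objective whose zeros are correct samplers exists if and only if $A_q<\infty$. Comparing with (3), it matches the guarantee of SQL up to constants if and only if $A_q=O(H)$.

### 3.2 Environments with a fixed horizon

Call $\mathcal G$ *graded* if, for each state $s\ne s_f$, all paths from $s_0$ to $s$ have the same length. Let $\mathrm{dist}$ be the undirected distance in $\mathcal G$, where paths may pass through $s_f$.

**Theorem 3.2.** *In a graded environment, every fork satisfies*

$$A_q\ge\frac1q\sum_{s\in\tau}\mathrm{dist}(s,\tau').$$

*If all complete trajectories have the same length, then $A_q\ge D^2/(16q)$, where $D$ is the largest undirected distance between two terminating states in $\mathcal G\setminus\{s_f\}$.*

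The proof is in Appendix B.1. With a fixed horizon, a constant bonus per step does not affect the optimal policy. A slowly varying bonus is therefore almost invisible locally, although it accumulates along trajectories. In the setting of π-SQL, every state is adjacent to $s_f$, so each term of the sum is at most 1.

Redesigning the environment helps little if the horizon stays fixed. When states have at most $B\ge2$ neighbors, we have $|\mathcal X|\le B^{D+1}$. Hence every fixed-horizon environment with $2^{\Omega(H)}$ objects and polynomial degree has $A_q=\Omega(H^2/(q\log^2H))$.

### 3.3 Environments requiring doubly exponential precision

**Theorem 3.3.** *For every $n\ge2$, there is an environment with fixed horizon $H=3n$, whose states other than $s_f$ have at most 16 neighbors, such that*

$$A_3<\infty\qquad\text{and}\qquad A_q\ge2^{2^{H/3}}\quad\text{for all }q<H/6.$$

*Conversely, in environments of bounded out-degree, every finite $A_q$ is at most $2^{2^{O(H)}}$.*

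The construction is in Appendix B.2. In this environment, a three-state objective vanishes only at the optimal policy. Yet a policy can have error 0.2 while every residual on fewer than $H/6$ states is at most $2^{-2^{H/3}}$. With a value function, (3) holds on the same graph.

## 4 Related Work

**Objectives without a value function.** Cycle identities are known. Malkin et al. (2022) note that balance conditions extend to paths with backward steps, and Chen et al. (2026) relate Trajectory Balance to Kolmogorov's criterion. Jenner et al. (2022) treat reward shaping as a gradient and define a curl on diamonds. Closest to our upper bound for factor graphs, Kim (2026) decomposes the gap between two generation orders of one sequence into adjacent swaps. Falet et al. (2024) obtain local losses from a known sparse structure of the energy. Other methods avoid learned normalizers or critics by using complete samples (Richter et al., 2020; Liu et al., 2026; Kang et al., 2026). Error bounds for the standard GFlowNet losses appear in Silva et al. (2025) and Hu et al. (2026). We know of no earlier lower bound that covers all local policy-only residuals.

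**Filling areas.** Equation (4) is a form of homological Dehn function, and bounding such functions by duality is classical (Gersten, 1998). Repeated doubling is a standard source of large fillings; see, for example, Black and Maxwell (2021). Theorem 3.3 realizes exponentially many doublings within a short horizon and hides them from all short cycles. Our reduction to cycle residuals parallels the reduction to linear tests in property testing (Ben-Sasson et al., 2005).

## 5 Results on three domains

We now estimate $A_q$ in the environments of Deleu et al. (2024).

| Environment | Horizon | Filling area |
|---|---|---|
| Factor graph, fixed order | $d$ | $\infty$ for $q\le2d$ |
| Factor graph, any order | $d$ | $\Theta(d^2/q)$ for $3\le q\le d$ |
| Structure learning | $H$ | $\Theta(H)$ for $q\ge2$ |
| Phylogenetic trees | $d-1$ | $\Theta(d^2)$ for fixed $q\ge7$ |

### 5.1 Discrete factor graphs

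States are partial assignments of $d$ variables, each with at least two values. An action assigns one variable, and only full assignments are terminating. The order is either fixed (Buesing et al., 2020) or free (Deleu et al., 2024).

**Proposition 5.1.** *With a fixed order, $A_q=\infty$ if and only if $q\le2d$. With a free order and $3\le q\le d$,*

$$\frac{d^2}{4q}\le A_q\le\frac{192\,d^2}{q}.$$

The proof is in Appendix C.1. Allowing multiple paths reduces the required number of states from $2d+1$ to 3. However, recovering the guarantee of SQL still takes $\Omega(d)$ states.

For $q=3$ and uniform $P_B$, the upper bound uses only the residuals

$$\frac14\log\frac{\pi(s{+}a\mid s)\,\pi(s{+}a{+}b\mid s{+}a)}{\pi(s{+}b\mid s)\,\pi(s{+}a{+}b\mid s{+}b)}\qquad\text{and}\qquad\frac14\Big[\log\frac{\pi(x\mid s)}{\pi(x'\mid s)}+\mathcal E(x)-\mathcal E(x')\Big].$$

Here $a,b$ assign different variables, and $x,x'$ are terminating children of $s$.

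Definition 2.1 requires validity for every reward. One might hope to do better by specializing to the uniform $P_B$, or by querying the energy many more times than the policy. Neither removes the quadratic factor.

**Theorem 5.2.** *Consider $d$ binary variables in free order, with uniform $P_B$. There are constants $c_1,c_2>0$ such that, for all large $d$, there are a pairwise energy $\mathcal E$ on a star and a policy $\pi$ of error at least $0.4$ with the following property.*

*For every set $S$ of $q\le c_1\sqrt d$ states and every $\mathcal Q\subseteq\mathcal X$ with $|\mathcal Q|\le2^{c_1d}$, some energy equal to $\mathcal E$ on $\mathcal Q$ has an optimal policy $\pi'$ satisfying*

$$|\log\pi(e)-\log\pi'(e)|\le c_2q^3/d^2\quad\text{for all }e\text{ leaving }S.$$

The proof is in Appendix C.2. Suppose a residual reads the policy on $S$ and the energy on $\mathcal Q$, vanishes at the optimum for every energy, and is 1-Lipschitz in $\log\pi$. It is then at most $c_2q^3/d^2$ at this incorrect policy, however it depends on the energy. For fixed $q\ge3$, this matches Proposition 5.1.

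### 5.2 Bayesian network structures

All states are terminating here. The difference between a complete trajectory and the transition $s_0\to s_f$ is a sum of at most $H$ of the triangles from Section 2.2. Hence $A_2\le6H$.

Conversely, $\|c\|_q\ge\|c\|_1$. Applying this to the fork formed by $s_0\to s_f$ and a longest trajectory gives $A_q\ge H+2$ for every $q$. Thus π-SQL is optimal up to a constant wherever it applies.

### 5.3 Phylogenetic trees

States are forests of rooted binary trees on $d$ species. An action joins two trees under a new root, and single trees are terminating (Zhou et al., 2024).

**Proposition 5.3.** *In this environment, $A_q\ge(d-2)^2/(4q)$ for every $q$, and $A_7=O(d^2)$.*

The upper bound uses cycles that either exchange two independent merges or replace the last three merges; see Appendix C.3.

## 6 Discussion

**Squared losses.** The upper bounds also give a way to sample residuals. Given a fork, draw a cycle from its filling with probability proportional to $|\lambda_C||C|$. Jensen's inequality yields $(\omega(\tau)-\omega(\tau'))^2\le A_q^2\,\mathbb E[\Delta_C^2]$. In the other direction, for fixed $q$, the policy of Theorem 5.2 has constant error and loss $O(d^{-4})$ under every sampling scheme.

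**Unified parametrization.** A single Q-network encodes a value function in the log-sum-exp of its outputs. It therefore satisfies (3). Our lower bounds measure what is lost when this one scalar per state is normalized away.

**Scope.** These results concern what a small loss guarantees in the worst case, and do not say which policies an optimizer reaches. They do not cover updates that vanish only in expectation, such as policy gradients. Theorem 5.2 treats the energy as a black box, so it is compatible with the structured setting of Falet et al. (2024).

## 7 Conclusion & Future work

We characterized the environments in which a local objective can dispense with the value function, and found the exact worst-case cost of doing so. The idea behind π-SQL extends to factor graphs and phylogenetic trees, but its linear error guarantee does not. It remains to find the best dependence on $q$ in Theorem 5.2, and to test the cycle objectives empirically.

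# Supplementary Material

## A Sampling error and filling area

Linear programming duality gives

$$\|c\|_q=\sup\{f(c)\ :\ |f(C)|\le|C|\text{ for every }q\text{-local cycle }C\}, \tag{5}$$

where $f$ ranges over real functions on transitions. If $\|c\|_q=\infty$, some $f$ vanishes on all these cycles and has $f(c)\neq0$.

**Lemma A.1.** *If $|\omega(\tau)-\omega(\tau')|\le h$ for every fork, then $\mathrm{TV}(\pi,r)\le\tanh(h/4)$.*

*Proof.* Write $r$ as in (2), and let $Z=\sum_xe^{-\mathcal E(x)}$. Independently for each state other than $s_0$ and $s_f$, draw one parent from $P_B$. The resulting tree determines a complete trajectory $\tau_x$ for each $x\in\mathcal X$, with law $P_B(\cdot\mid x)$. Since $\pi(\tau)=e^{r(\tau)-\omega(\tau)}$,

$$\pi(x)/P_r(x)=Z\,\mathbb E\big[e^{-\omega(\tau_x)}\big].$$

For $x\ne x'$, the pair $(\tau_x,\tau_{x'})$ is always a fork. The minimum $a\le1$ and maximum $b\ge1$ of this ratio therefore satisfy $\kappa:=\sqrt{b/a}\le e^{h/2}$.

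The last step is a known inequality (Cohen and Fausti, 2023). If $a=b$, the error is zero. Otherwise, convexity of $t\mapsto(t-1)_+$ gives

$$\mathrm{TV}\le\frac{(b-1)(1-a)}{b-a}=\frac{\kappa^2+1-\kappa^2a-1/a}{\kappa^2-1}\le\frac{\kappa-1}{\kappa+1}\le\tanh(h/4).\qquad\square$$

Equation (3) follows because $\nabla V$ cancels between two complete trajectories, which together have at most $2H+2$ transitions.

**Lemma A.2.** *Let $\varepsilon\ge0$. If $|\omega(C)|\le\varepsilon|C|$ for all $q$-local cycles, then $|\Delta(\pi,r)|\le\varepsilon$ for all $q$-local residuals.*

*Proof.* Let $S$ be the set associated with $\Delta$. For each transition $s\to s'$ leaving $S$, impose

$$V(s')-V(s)\le\varepsilon-\omega(s,s'),\qquad V(s)-V(s')\le\varepsilon+\omega(s,s').$$

A system of difference constraints is feasible if its constraint graph has no negative simple cycle. Here a cycle of length two has weight $2\varepsilon$. Every other one corresponds to a $q$-local cycle $C$, and has weight $\varepsilon|C|-\omega(C)\ge0$. Take a solution $V$ and extend it arbitrarily to all states.

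Set $r'=\log\pi-\nabla V$. By (1), $\pi$ is optimal for $r'$, so $\Delta(\pi,r')=0$. On transitions leaving $S$, we have $|r-r'|=|\omega+\nabla V|\le\varepsilon$. The Lipschitz condition concludes the proof. $\square$

*Proof of Theorem 3.1.* If all cycle residuals are at most $\varepsilon$ in absolute value, (4) gives $|\omega(\tau)-\omega(\tau')|\le\varepsilon A_q$ for every fork. Lemma A.1 then gives the upper bound.

For the lower bound, fix $0<h<\varepsilon A_q$. By (5), there are a fork $(\tau,\tau')$ and a function $f$ with $f(\tau)-f(\tau')=h$ and $|f(C)|\le\varepsilon|C|$ on all $q$-local cycles. If $A_q=\infty$, we can take any $h>0$, with $f(C)=0$ on those cycles.

Let $r$ equal $h/2$ on the last transition of $\tau$, zero on the other transitions of the fork, and $-M$ elsewhere. Let $\pi=\pi^*_{r-f}$. By (1), $\omega-f$ is a gradient, so $\omega(C)=f(C)$ on every cycle. By Lemma A.2, all $q$-local residuals satisfy the required bound.

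The trajectories $\tau$ and $\tau'$ terminate at different states, and every other complete trajectory uses a transition outside the fork. As $M\to\infty$, both $\pi_r^*$ and $\pi$ thus concentrate on $\{\tau,\tau'\}$. Their log-odds for $\tau$ are $h/2$ and $-h/2$ respectively, so the error tends to $\tanh(h/4)$. $\square$

## B Lower bounds on the filling area

### B.1 Fixed horizon

*Proof of Theorem 3.2.* Set $f(s,s')=\mathrm{dist}(s,\tau')$. Any two vertices of a $q$-local cycle $C$ are within distance $q$.

If $C$ contains $s_f$, then $0\le f\le q$ on $C$, since $s_f\in\tau'$. Otherwise, the grading implies that $C$ has equally many forward and backward transitions. Subtracting the minimum of $f$ on $C$ then leaves $f(C)$ unchanged and puts all values in $[0,q]$. In both cases $|f(C)|\le q|C|$. Since $f(\tau')=0$, applying (5) to $f/q$ proves the first claim.

If the horizon is fixed, then $\mathcal G$ is graded, and $D$ is even and at most $2H$. Take $x,x'\in\mathcal X$ at distance $D$ in $\mathcal G\setminus\{s_f\}$. Choosing one parent per state gives a fork terminating at $x$ and $x'$.

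Let $s\in\tau$ lie $h$ steps before $x$. Any undirected path from $s$ to $s_f$ has length at least $h+1$. Now consider a path that avoids $s_f$ and joins $s$ to the state of $\tau'$ lying $h'$ steps before $x'$. Its length is at least

$$\max(D-h-h',\ h'-h)\ge D/2-h.$$

Therefore

$$\sum_{s\in\tau}\mathrm{dist}(s,\tau')\ge\sum_{h=0}^{D/2-1}\min(h+1,\ D/2-h)\ge D^2/16.\qquad\square$$

### B.2 Doubly exponential area

*Proof of Theorem 3.3.* **The skeleton.** Let $N=2^n$. Take a complete binary tree rooted at $s_0$, with leaves $u_1,\dots,u_N$ from left to right. For each $j$, add:

- two internally disjoint paths $a_j,a_j'$ of length $n$, from $u_j$ to a new state $v_j$;
- two internally disjoint paths $b_j,b_j'$ of length $n$, from $v_j$ to a new state $x_j$;
- the transition $x_j\to s_f$.

Call this graph $\mathcal G_0$. Its cycles have length at least $2n$.

**The grids.** Consider the following pairs of paths. In (ii) and (iii), both paths are extended to start at the lowest common ancestor of $u_j$ and $u_{j+1}$, and to end at $s_f$.

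- (i) $a_j'b_j$ and $a_jb_j'$, for $j\le N$.
- (ii) $a_jb_j$ and $a_{j+1}b_{j+1}$, for $j<N$.
- (iii) $a_j'b_j'$ and $a_{j+1}'b_{j+1}$, for $j<N$.
- (iv) $a_1'b_1'$ and $a_1b_1$.

The two paths of a pair have the same endpoints and the same length $\ell\ge2n$. Their first transitions differ, as do their last transitions.

For each pair, take the grid $\{0,\dots,n\}\times\{0,\dots,\ell-n\}$, directed toward increasing coordinates. Identify its two boundary paths from $(0,0)$ to $(n,\ell-n)$ with the paths of the pair, and make its interior vertices new states. The resulting environment $\mathcal G$ has fixed horizon $3n$.

Each state of $\mathcal G_0$ other than $s_f$ belongs to at most six pairs. For an internal tree vertex, only three indices $j$ are possible: the vertex is the lowest common ancestor, or $u_j$ is its last leaf, or $u_{j+1}$ is its first leaf. Every other state with index $j$ lies on at most one pair of type (i), two each of types (ii) and (iii), and the pair (iv). A state occurs at most twice on a boundary, and each occurrence adds at most one neighbor. Its degree is therefore at most $4+12=16$.

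**Finiteness of $A_3$.** Suppose that $f$ vanishes on all 3-local cycles. It then vanishes on every unit square, so it has equal sums on the two paths of each pair. Put $I_j=f(a_j')-f(a_j)$ and $J_j=f(b_j')-f(b_j)$. Let $Y_j$ be the sum of $f$ on the complete trajectory of $\mathcal G_0$ through $a_jb_j$. The pairs give

$$I_j=J_j,\qquad Y_j=Y_{j+1},\qquad I_{j+1}=I_j+J_j,\qquad I_1+J_1=0.$$

Thus all $I_j$ and $J_j$ vanish, and all complete trajectories of $\mathcal G_0$ have the same sum. It follows that $f=\nabla V$ on $\mathcal G_0$.

On each grid, $f$ is also the gradient of a potential. As the boundary is connected, this potential agrees there with $V$ after adding a constant. Hence $f$ is a gradient on $\mathcal G$, and vanishes on $\tau-\tau'$ for every fork. This proves $A_3<\infty$.

**The lower bound.** On $\mathcal G_0$, let $f$ equal $2^{j-1}$ on the first transitions of $a_j'$ and $b_j'$, and zero elsewhere. The pairs (i)–(iii) have equal sums, so $f$ extends to a gradient on each of their grids, taken before identification. Set $f=0$ on the new transitions of grid (iv). On the boundary of that grid, $f\in\{0,1\}$.

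Let $C$ be a cycle with $|C|<n$. If it avoids $\mathcal G_0$, it lies inside one grid and $f(C)=0$. Otherwise, it splits into transitions of $\mathcal G_0$ and excursions through the interior of a single grid.

An excursion is too short to join opposite sides of its grid. Its ends thus lie on the same side or on adjacent sides, and are joined by a boundary path that is no longer than the excursion. Replace each excursion by that path. This leaves the sum of $f$ unchanged in grids (i)–(iii), and changes it by at most the length of the excursion in grid (iv).

We obtain a closed walk in $\mathcal G_0$ of length less than $n$. Its support contains no cycle, so its sum is zero. Hence $|f(C)|\le|C|$.

For $q<n/2$, this covers all $q$-local cycles. The trajectories of $\mathcal G_0$ through $a_N'b_N'$ and $a_1b_1$ form a fork, with sums $2^N$ and 0. By (5), $A_q\ge2^N$.

**The converse.** If $q\ge2H+1$, the difference of a fork is itself a $q$-local cycle, so $A_q\le2H+2$. Otherwise, $q$-local cycles have length at most $4H$.

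If $A_q<\infty$, express $\tau-\tau'$ with $k$ linearly independent such cycles. Here $k$ is at most the number of transitions, which is $2^{O(H)}$. Select $k$ transitions that give a nonsingular integer system. By Cramer's rule and Hadamard's inequality, each coefficient is at most $(4H)^{k/2}$ in absolute value. Thus $\|\tau-\tau'\|_q\le k(4H)^{k/2+1}=2^{2^{O(H)}}$. $\square$

## C Details on the three domains

Two paths with common endpoints and lengths at most $\ell$ differ by a sum of edge-disjoint $(2\ell-1)$-local cycles. Replacing one by the other within a trajectory therefore *costs* at most $2\ell$ in $\|\cdot\|_q$, whenever $q\ge2\ell-1$. By the triangle inequality, we can bound $\|\tau-\tau'\|_q$ by the total cost of a sequence of replacements.

### C.1 Factor graphs

*Proof of Proposition 5.1.* With a fixed order, $\mathcal G\setminus\{s_f\}$ is a tree. A cycle through $s_0$ consists of two complete trajectories, whose transitions leave $2d+1$ states. For $q\le2d$, no $q$-local cycle contains $s_0$, so a fork that splits there cannot be filled. For $q>2d$, the difference of every fork is a $q$-local cycle.

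With a free order, $D=2d$, and Theorem 3.2 gives the lower bound.

For the upper bound, let $b=\lfloor(q+1)/4\rfloor\ge q/6$. Split the time steps into $k=\lceil d/b\rceil\le2d/b$ blocks, all of size $b$ except possibly the first. We may reorder two adjacent blocks jointly, or change the values of the last $b$ assignments. Each of these moves costs at most $4b$.

First sort each trajectory by variable index. Sorting adjacent pairs of blocks from left to right puts the $b$ largest indices in the last block. Repeating on the remaining blocks takes $k(k-1)/2$ moves in total.

To pass from one sorted trajectory to the other, carry each block to the end, change its values, and carry it back. This takes $k(k-1)+k$ moves. Altogether there are at most $2k^2$ moves, of total cost at most $8bk^2\le192d^2/q$. $\square$

### C.2 Factor graphs with a known correction

*Proof of Theorem 5.2.* All implicit constants below are absolute.

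**The target.** The variables are a hub $z$ and $m=d-1$ leaves $y_1,\dots,y_m$, all in $\{\pm1\}$. Let $\mathcal E(z,y)=-z\sum_ly_l$, with Gibbs distribution $P$.

For $a\in[0,1]$, let $\mu_{z,a}$ be the product distribution on the leaves with marginals proportional to $e^{(z+a)v}$. Each value has probability at most $\rho=1/(1+e^{-4})<1$. Under $P$, the hub is uniform and the leaves have conditional law $\mu_{z,0}$. Define

$$k=\lfloor m/2\rfloor,\quad\gamma=16/d^2,\quad a_n=\gamma(k-n)_+,$$

$$\psi_z(a)=\log\frac{\cosh(z+a)}{\cosh z},\qquad\Psi_z(n)=\sum_{n'\ge n}\psi_z(a_{n'}).$$

Then $a_n\le8/d$, the function $\psi_z$ is 1-Lipschitz, and $|\Psi_z|\le2$.

**The policy.** View partial assignments as sets of (variable, value) pairs, and let $\bar s$ be the restriction of $s$ to the leaves. Let $w(s,s')=a_{|\bar s|}v$ if the transition gives value $v$ to a leaf. Let $w(s,s')=0$ if it assigns the hub, or if $s'=s$.

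Write $P(z,s)$ for the probability that the hub equals $z$ and the sample extends $s$. For non-terminating $s$, set

$$\pi(s'\mid s)=\frac{e^{w(s,s')}\,U(s')}{(d-|s|)\,U(s)},\qquad\text{where }U(s)=\sum_zP(z,s)\,e^{\Psi_z(|\bar s|)}. \tag{6}$$

Summing $e^{w(s,s')}U(s')$ over the two values of any unassigned variable gives $U(s)$, so $\pi$ is a policy.

Telescoping gives $\pi(\tau)\propto P(x)e^{w(\tau)}$. The hub therefore has law proportional to $e^{\Psi_z(0)}$. Since $\sum_na_n\to2$, its log-odds satisfy

$$\sum_{n\ge0}\log\frac{\cosh(1+a_n)}{\cosh(1-a_n)}\longrightarrow4\tanh1>3.$$

For large $d$, the hub is positive with probability above 0.9, so the error exceeds 0.4.

**Reduction to conditional expectations.** Fix $S$ and $\mathcal Q$. List the distinct restrictions $\bar s$, for $s\in S$, as $u_1,\dots,u_q$, decreasing $q$ if necessary. Order them by nondecreasing size $n_j=|u_j|$.

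We will construct numbers $\Phi_j$ and positive functions $g_z(y)$, equal to 1 whenever $(z,y)\in\mathcal Q$, such that

$$\mathbb E_{\mu_{z,0}}[g_z\mid u]=\big(1+O(\gamma q^3)\big)\exp\big(\Phi_j+w(u_j,u)+\Psi_z(|u|)\big) \tag{7}$$

whenever $u$ equals $u_j$ or extends it by one leaf.

This suffices. Let $P'$ be the Gibbs distribution of $\mathcal E(z,y)-\log g_z(y)$. With uniform $P_B$, its optimal policy is

$$\pi'(s'\mid s)=\frac{P'(s')}{(d-|s|)P'(s)},$$

where $P'(s)$ is the probability of extending $s$. Suppose that $\bar s=u_j$, and that $s'$ is $s$ or one of its children other than $s_f$. By (7), up to a global constant,

$$P'(s')=\big(1+O(\gamma q^3)\big)\,e^{\Phi_j+w(s,s')}\,U(s').$$

Since $\gamma q^3=O(d^{-1/2})$, comparison with (6) gives the theorem. At terminating states both policies are trivial.

**Step 1: choosing $\Phi$.** Let $\sigma(u)$ be the sum of the values in $u$. Write $\sigma_j=\sigma(u_j)$, $h_j=a_{n_j}$ and $\delta_{ij}=|u_i\triangle u_j|$. Call $j$ *deep* if $n_j\ge k$, in which case $h_j=0$.

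In the complete graph on the indices, give an edge length 0 if both ends are deep, and length $\delta_{ij}$ otherwise. Take a minimum spanning tree, rooted at a deep index if there is one. Set $\Phi=0$ at the root, and $\Phi_i=\Phi_p+h_p(\sigma_i-\sigma_p)$ for each child $i$ of $p$. Then $|\Phi_j|\le16q$.

By minimality, no edge on the tree path between $i$ and $j$ is longer than the edge $ij$. In particular, deep indices are connected through deep indices, so $\Phi$ vanishes on them. We claim that for all $i,j$,

$$|\Phi_i-\Phi_j-h_j(\sigma_i-\sigma_j)|\le2\gamma q^2\delta_{ij}^2. \tag{8}$$

The tree path has total length $L\le q\delta_{ij}$. Across an edge, $h$ changes by at most $\gamma$ times the length. Across an edge of positive length, $\sigma$ changes by at most that length.

If all lengths on the path are positive, the expression in (8) is a sum of increments of $\sigma$, each multiplied by some $h_p-h_j$. It is therefore at most $\gamma L^2$. Otherwise $h\le\gamma L$ along the whole path, and edges of length zero leave $\Phi$ unchanged. The expression is then at most $\gamma L^2+\gamma L\delta_{ij}$. This proves (8).

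**Step 2: one exact model per state.** Fix $z$ and drop it from the notation. For $t\supseteq u_j$, define

$$M_j(t)=\exp\Big(\Phi_j+\Psi(n_j)+h_j\big(\sigma(t)-\sigma_j\big)-(|t|-n_j)\,\psi(h_j)\Big).$$

By independence of the leaves, every event $B$ satisfies

$$\mathbb E_{\mu_0}[M_j(y)\mathbf 1_B\mid t]=M_j(t)\,\mu_{h_j}(B\mid t). \tag{9}$$

If $u$ equals $u_j$ or extends it by one leaf, then $M_j(u)$ is exactly the exponential in (7).

**Step 3: gluing the models.** Let $i(y)$ be the largest index with $u_i\subseteq y$. Set $\tilde g(y)=M_{i(y)}(y)$, or $\tilde g(y)=1$ if there is no such index. If $j$ is deep, then $\tilde g=1$ on all extensions of $u_j$, and (7) holds exactly for $\tilde g$.

Now fix $j$ not deep, and $u$ as in (7). By (9),

$$\mathbb E_{\mu_0}[\tilde g\mid u]-M_j(u)=\sum_{i>j}\mathbb E_{\mu_0}\big[(M_i(y)-M_j(y))\,\mathbf 1\{i(y)=i\}\mid u\big].$$

Only indices with $u_i$ compatible with $u$ contribute. For such an $i$, put $t=u\cup u_i$ and $\delta=\delta_{ij}\ge1$. Since $n_i\ge n_j$,

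$$|t|-|u|\ge\delta/2-1,\qquad|t|-n_i\le2\delta.$$

Let $B$ be the event that $y$ extends none of $u_{i+1},\dots,u_q$. By (9), the $i$-th term divided by $M_j(u)$ equals

$$\mu_{h_j}(t\mid u)\Big[\frac{M_i(t)}{M_j(t)}\,\mu_{h_i}(B\mid t)-\mu_{h_j}(B\mid t)\Big]. \tag{10}$$

The first factor is at most $\rho^{\delta/2-1}$. Next,

$$\begin{aligned}\log\frac{M_i(t)}{M_j(t)}={}&\big[\Phi_i-\Phi_j-h_j(\sigma_i-\sigma_j)\big]+(h_i-h_j)\big(\sigma(t)-\sigma_i\big)\\&+\sum_{n=n_j}^{n_i-1}\big(\psi(h_j)-\psi(a_n)\big)-(|t|-n_i)\big(\psi(h_i)-\psi(h_j)\big).\end{aligned}$$

By (8) and $|h_i-h_j|\le\gamma\delta$, its absolute value is at most $7\gamma q^2\delta^2$. As $\delta\le2d$, this bound is at most $224c_1^2\delta$. Choose $c_1$ so that $e^{224c_1^2}\le\rho^{-1/4}$. Then

$$|M_i(t)/M_j(t)-1|\le7\gamma q^2\delta^2\rho^{-\delta/4}.$$

It remains to compare the two probabilities of $B$. Differentiating the product measure one coordinate at a time bounds $|\frac{d}{da}\mu_a(B\mid t)|$ by the expected number of leaves outside $t$ whose flip changes $\mathbf 1_B$. Such a leaf is assigned by some $u_{i'}$ compatible with $t$, all of whose other leaves agree with $y$. If $u_{i'}$ has $\nu$ leaves outside $t$, it contributes at most $\nu\rho^{\nu-1}=O(1)$ to this expectation. Hence

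$$|\mu_{h_i}(B\mid t)-\mu_{h_j}(B\mid t)|=O(q\gamma\delta).$$

Thus (10) is $O(\gamma q^2\delta^2\rho^{\delta/4})=O(\gamma q^2)$. Summing over $i$ proves (7) for $\tilde g$.

**Step 4: matching the queried energies.** Obtain $g$ from $\tilde g$ by setting it to 1 on the leaf restrictions of $\mathcal Q$. This changes nothing for deep $j$.

For the other indices, $|u|\le k$, so the modified set has conditional probability at most $2^{c_1d}\rho^{m/2}$. All values of all $M_i$ lie between $e^{-O(q)}$ and $e^{O(q)}$. The relative change in (7) is therefore at most $e^{O(\sqrt d)}\,2^{c_1d}\rho^{m/2}$. This is below $\gamma$ for small $c_1$ and large $d$, which proves (7). $\square$

### C.3 Phylogenetic trees

*Proof of Proposition 5.3.* Each transition adds one clade, namely the set of species below the new root. Joining the species one at a time in increasing order, or in decreasing order, gives two trees with no common clade other than the singletons and the full set. Hence $D\ge2(d-2)$, and Theorem 3.2 gives the lower bound.

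For the upper bound, let $F(d)$ be the maximum of $\|\tau-\tau'\|_7$ over all pairs of complete trajectories. Exchanging two consecutive independent merges costs 4. Replacing everything after a forest of at most four trees costs at most 8. In particular, $F(d)\le8$ for $d\le4$.

These replacements give two operations.

- *Reordering.* Trajectories to the same tree are linear extensions of the ancestor order on its internal nodes. Any two are related by $O(d^2)$ exchanges.
- *Top move.* Delete at most three internal nodes, forming a set closed under taking ancestors, and reassemble the resulting subtrees arbitrarily. Bringing these merges to the end takes at most $3d$ exchanges, so this costs $O(d)$.

Split the species into fixed halves $L_1,L_2$. We claim that $2d$ top moves turn any tree into one of the form $(T_1,T_2)$, where $T_i$ has leaf set $L_i$.

Maintain the form $(W,(T_1,T_2))$, omitting empty parts. Initially $W$ is the whole tree, with an arbitrary left-right order on children. If $W$ or its left child is a leaf, remove that leaf and join it to the appropriate $T_i$. Otherwise, rotate $W=((X,Y),Z)$ into $(X,(Y,Z))$. Both steps are top moves. There are $d$ removals, and they leave unchanged the number of internal nodes off the rightmost branch of $W$. Each rotation decreases that number by one, which proves the claim.

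Apply the claim to both trajectories, obtaining $(T_1,T_2)$ and $(T_1',T_2')$. Reorder the first trajectory so that it builds $T_2$ first. The states reachable from that point form the same environment on $|L_1|+1$ species, with $T_2$ treated as a single leaf. We can therefore reach $(T_1',T_2)$ at cost $F(|L_1|+1)$. Repeating with the halves exchanged gives, for $d\ge5$,

$$F(d)\le F(\lfloor d/2\rfloor+1)+F(\lceil d/2\rceil+1)+O(d^2).$$

Both arguments are smaller than $d$, so $F$ is finite. For $d\ge12$, their squares sum to at most $0.8d^2$. Induction gives $F(d)=O(d^2)$. $\square$
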